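# Worst-Case Limits of Explicit Self-Adaptive Multi-Step Extragradient Methods for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the choice of step-sizes can improve the extragradient method in the worst case, with no restriction on the dimension. First, for monotone Lipschitz-type equilibrium problems, a self-adaptive rule given by bounded continuous formulas in the computed distances and bifunction values never has a better guarantee than the best predetermined schedule. Second, consider any method that solves $s$ proximal subproblems per iteration, all centred at the current iterate, with nonnegative coefficients that are predetermined or produced by such a rule. On some normalized smooth convex–concave problem, its residual after $N$ iterations is at least $c^s/(\sqrt N\log^4(2N))$, where $c>0$ is absolute. Thus, for fixed $s$, these methods cannot improve the exponent $1/2$ of the constant step-size method, although they can on biaffine problems.

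**MSC:** 47J25; 65K15; 90C33; 90C60

**Keywords:** equilibrium problem; extragradient method; self-adaptive step-size; worst-case complexity; variational inequality problems

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$

It goes back to Fan's inequality [1] and includes variational inequalities, saddle point problems and convex minimization [2].

Tran et al. [3] extended Korpelevich's extragradient method [4] to (EP). With a relaxation step, their iteration reads

$$\begin{cases}y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2\},\\ z_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=(1-\beta_n)x_n+\beta_nz_n.\end{cases}\tag{1.1}$$

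The original method has $\beta_n=1$ and a constant step-size. Hieu et al. [5], Pholasa et al. [6] and many others replace this constant by an explicit formula in quantities already computed. In [6] the resulting method is proposed as an improvement of [3]. This raises the question of how large an improvement such a formula can guarantee.

For monotone Lipschitz variational inequalities, a constant step-size gives a last-iterate residual of order $N^{-1/2}$ [7, 8]. This order is sharp for constant step-sizes [9], whereas anchoring at the initial point gives $N^{-1}$ [10]. Varying the step-sizes alone can also improve exponents, as the silver schedule does for gradient descent [11].

Wu et al. [12] recently obtained the rate $N^{-1+\epsilon}$ on unconstrained biaffine saddle point problems by choosing only the two step-sizes of the extragradient method. When the two are equal, they proved the lower bound $N^{-2/3-\epsilon}$. They asked whether their acceleration extends to convex–concave or monotone problems. For gradient descent, lower bounds for predetermined schedules appear in [13–15], but adaptive rules lie outside that model.

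In this paper we prove two results for an $s$-step generalization of (1.1) with arbitrary nonnegative coefficients.

1. On any class of problems closed under weighted products, a *regular* rule has no better worst-case guarantee than the best predetermined schedule (Theorem 3.6). No constant factor is lost. Regularity is a boundedness and continuity condition, which we verify for standard explicit formulas.
2. For each fixed $s$, no predetermined schedule, and hence no regular rule, improves the last-iterate rate $N^{-1/2}$ on smooth convex–concave problems by more than a power of $\log N$ (Theorem 4.2 and Corollary 4.3).

The case $s=2$ answers the question of [12] negatively for nonnegative step-sizes, up to logarithms. The general case shows that no fixed number of additional extrapolation steps changes the answer.

The fixed point argument behind the first result is the classical one for Fan's inequality and for continuous decision rules in games [16, Chapter 8]. Our observation is that weighted products make a class of problems convex, so that this argument applies to step-size rules. Drori and Taylor [17] used duality to compare exact subspace searches with fixed steps.

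The second proof borrows two ideas: passing an error through selected long steps [13, 14], and chains in which one evaluation reaches one new coordinate [18]. Its new ingredients prevent the other stages of a multi-step method from cancelling that error.

Section 2 collects the tools. Section 3 states the algorithm and proves the comparison theorem. Section 4 proves the lower bound for variational inequalities, and Section 5 treats specific rules.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a closed convex set $K$, and $[t]_+=\max\{t,0\}$.

**Definition 2.1.** A bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) of *Lipschitz type* with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\text{for all }x,y,z\in C.$$

**Lemma 2.2** ([19]). *If $p=P_K(y)$, then $\langle y-p,p'-p\rangle\le0$ for all $p'\in K$.*

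**Lemma 2.3** (Brouwer). *A continuous self-map of a nonempty compact convex subset of $\mathbb R^d$ has a fixed point. In particular, so does a bounded continuous map $\mathbb R^d\to\mathbb R^d$.*

**Lemma 2.4.** *If $q(t)=\sum_kq_kt^k$ is a complex polynomial of degree at most $d$ and $\xi_0>0$, then*
$$\max_{-\xi_0\le t\le\xi_0}|q(t)|\ge 2|q_2|\xi_0^2/d^2.$$

*Proof.* The trigonometric polynomial $q(\xi_0\sin\phi)$ has degree at most $d$, and its second derivative at $0$ is $2q_2\xi_0^2$. Apply Bernstein's inequality $\|u'\|_\infty\le d\|u\|_\infty$ twice. ■

Fix $c_1,c_2,D>0$.

**Assumption 1.** A *problem* is a quadruple $P=(\mathbb E,C,f,x_0)$ such that:

- $(f_1)$ $f$ is monotone and $f(x,x)=0$ on $C$;
- $(f_2)$ $f$ is of Lipschitz type with constants $c_1,c_2$;
- $(f_3)$ $f$ is Lipschitz continuous on bounded sets, and each $f(x,\cdot)$ is convex;
- $(f_4)$ $x_0\in C$ lies within distance $D$ of a solution of (EP).

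The *residual* at $x\in C$ is
$$R(x)=\Big\|x-\arg\min_{y\in C}\big\{f(x,y)+\tfrac12\|x-y\|^2\big\}\Big\|.$$
It vanishes exactly at the solutions.

## 3. An Algorithm and Its Worst-Case Analysis

We consider the following family of methods.

---

**Algorithm 1** (The general $s$-step extragradient method)

**Initialization:** Take $x_0\in C$ and integers $s,N\ge1$.

**Iterative steps:** For $n=0,\dots,N-1$, set $y_{n,1}=x_n$ and proceed as follows.

**Step 1:** For $i=2,\dots,s+1$, choose $a^n_{i1},\dots,a^n_{i,i-1}\ge0$ and compute
$$y_{n,i}=\arg\min_{y\in C}\Big\{\sum_{k<i}a^n_{ik}f(y_{n,k},y)+\frac12\|x_n-y\|^2\Big\}.$$

**Step 2:** Choose $\beta_n\in[0,1]$ and set $x_{n+1}=(1-\beta_n)x_n+\beta_ny_{n,s+1}$.

---

**Remark 3.1.** Method (1.1) is the case $s=2$, $a^n_{21}=a^n_{32}=\lambda_n$, $a^n_{31}=0$. Nonnegativity of the coefficients ensures that the subproblems are strongly convex. No other bound is imposed on them.

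The finite list $h$ of all $a^n_{ik}$ and $\beta_n$ is called a *schedule*.

**Definition 3.2.** Let $P_j=(\mathbb E_j,C_j,f_j,x_0^j)$ be finitely many problems, and let $w_j\ge0$ sum to $1$. Discard the indices with $w_j=0$. The *mixture* $\sum_jw_jP_j$ has feasible set $\prod_jC_j$, initial point $(x_0^j)_j$, and
$$\langle x,y\rangle=\sum_jw_j\langle x^j,y^j\rangle,\qquad f(x,y)=\sum_jw_jf_j(x^j,y^j).$$
A real function $Q(h,P)$ is an *additive quantity* if it is continuous in $h$ and
$$Q\Big(h,\sum_jw_jP_j\Big)=\sum_jw_jQ(h,P_j).$$

**Lemma 3.3.** *A mixture satisfies Assumption 1. The squared residual $R(x_N)^2$ is additive. So are $f(u,v)$ and $\|u-v\|^2$, for any two specified points $u,v$ of Algorithm 1.*

*Proof.* Assumption 1 follows by taking weighted sums. Each subproblem on a mixture separates into the corresponding subproblems on its factors. Hence, for a fixed schedule, every computed point is the tuple of the points computed on the factors. The required identities follow.

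It remains to prove continuity in $h$. By $(f_3)$ and induction over the computed points, the objective of each subproblem depends continuously on $h$, uniformly on bounded sets. The objective is $1$-strongly convex, so its minimizer depends continuously on $h$ as well. ■

A *rule* on a class $\mathcal P$ of problems is a map $\mathcal R$ assigning a schedule to each $P\in\mathcal P$. Every deterministic self-adaptive version of Algorithm 1 defines a rule. Predetermined schedules are the constant rules.

**Definition 3.4.** Let $\mathcal P$ be closed under mixtures. A rule is *regular* if there is $P_0\in\mathcal P$ such that, for every $\delta\in(0,1)$, the schedules
$$\mathcal R\Big(\delta P_0+\sum_{j=1}^{\ell}(1-\delta)w_jP_j\Big)\tag{3.1}$$

(i) form a bounded set as the finite family $P_1,\dots,P_\ell\in\mathcal P$ and the probability vector $w$ vary;

(ii) depend continuously on $w$ for each fixed family.

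The problem $P_0$ serves to keep quotient formulas away from $0/0$.

**Lemma 3.5.** *Suppose that each parameter is a bounded continuous function of finitely many additive quantities, which depend on $h$ only through the parameters chosen earlier. Then the rule is regular.*

*Proof.* Take any $P_0$. Condition (i) is immediate. If the earlier parameters are continuous in $w$, then so is each quantity $\delta Q(h,P_0)+(1-\delta)\sum_jw_jQ(h,P_j)$ used for the next parameter. Induction gives (ii). ■

The earlier parameters are themselves additive quantities. The formulas and their bounds may depend arbitrarily on $n$ and $N$.

**Theorem 3.6.** *Let $\mathcal P$ be closed under mixtures, let $Q\ge0$ be an additive quantity on $\mathcal P$, and let $\mathcal H$ be a nonempty closed set of schedules. Every regular rule $\mathcal R:\mathcal P\to\mathcal H$ satisfies*
$$\sup_{P\in\mathcal P}Q(\mathcal R(P),P)\ \ge\ \inf_{h\in\mathcal H}\ \sup_{P\in\mathcal P}Q(h,P).\tag{3.2}$$
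*Consequently, regular rules and predetermined schedules have the same optimal worst-case value.*

*Proof.* We may assume that the right side of (3.2) is positive. Let $\gamma>0$ be smaller than it, and fix $\delta\in(0,1)$. All schedules (3.1) lie in a compact set $\mathcal H_\delta\subset\mathcal H$.

The open sets $\{h:Q(h,P)>\gamma\}$, $P\in\mathcal P$, cover $\mathcal H_\delta$. Choose a finite subcover, given by $P_1,\dots,P_\ell$, and put
$$\psi_j(h)=\frac{[Q(h,P_j)-\gamma]_+}{\sum_{k=1}^\ell[Q(h,P_k)-\gamma]_+},\qquad h\in\mathcal H_\delta.$$
Let $P(w)$ be the mixture in (3.1). The map $w\mapsto\psi(\mathcal R(P(w)))$ is a continuous self-map of the simplex, so it has a fixed point $w$.

Put $h=\mathcal R(P(w))$. If $w_j>0$, then $Q(h,P_j)>\gamma$. Therefore
$$Q(h,P(w))\ge(1-\delta)\sum_jw_jQ(h,P_j)\ge(1-\delta)\gamma.$$
Since $\delta$ and $\gamma$ were arbitrary, (3.2) follows. Constant rules are regular, which gives the last assertion. ■

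**Remark 3.7.** The predetermined schedule may depend on $N$ and on the constants of the class. A self-adaptive rule can still be useful when these constants are unknown, and it can be faster on particular problems.

## 4. Application to Variational Inequality Problems

Let $C=\mathbb E$ and $f(x,y)=\langle G(x),y-x\rangle$, where $G$ is monotone and $L$-Lipschitz. Then $(f_1)$–$(f_3)$ hold with $c_1=c_2=L/2$, and $R(x)=\|G(x)\|$. After absorbing $\beta_n$ into the coefficients $a^n_{s+1,k}$, Algorithm 1 becomes
$$y_{n,i}=x_n-\sum_{k<i}a^n_{ik}G(y_{n,k})\quad(1\le i\le s+1),\qquad x_{n+1}=y_{n,s+1}.\tag{4.1}$$
We call $y_{n,1},\dots,y_{n,s}$ the *stages* of iteration $n$. The lower bound holds already on the following class, which is closed under mixtures.

**Assumption 2.** The space is finite-dimensional, and:

- $(G_1)$ $G(u,v)=(\nabla g(u)+B^*v,\,-Bu)$ is the saddle operator of $g(u)+\langle Bu,v\rangle$, where $g$ is convex and differentiable, $B$ is linear, and the variable $v$ may be absent;
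- $(G_2)$ $G$ is $L$-Lipschitz and has a zero within distance $D$ of $x_0$.

Fix a schedule and put
$$\Lambda=8^s,\quad\Theta=20\Lambda^2,\quad\eta_n=\sum_{k\le s}a^n_{s+1,k},\quad T=N+\sum_{n<N}\eta_n,\quad m=\lceil\log_2(8T^2)\rceil.$$
A *path* is a sequence $1\le i_0<\dots<i_{q+1}=s+1$ with $q\ge1$. Define the *gain* of iteration $n$ by
$$\Gamma_n=\max_{\text{paths}}\ \prod_{l=1}^{q+1}\frac{a^n_{i_li_{l-1}}}{\Theta},\tag{4.2}$$
with $\Gamma_n=0$ if $s=1$.

Fast convergence on bilinear problems will require many iterations of large gain. The next lemma shows that convex functions prevent such iterations from being close together.

**Lemma 4.1.** *Let $\tau\ge1$. Suppose that $n_1<\dots<n_m<N$ satisfy*
$$\Gamma_{n_r}\ge2\Lambda\tau\quad(1\le r\le m),\qquad\sum_{n_1\le n<n_m}\eta_n\le\tau-1.$$
*Then there are a convex function on a finite-dimensional Hilbert space with $2$-Lipschitz gradient $G$, a minimizer $x^*$ and a point $x_0\ne x^*$ for which (4.1) gives $\|G(x_N)\|\ge\|x_0-x^*\|$.*

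*Proof.* We build one block of coordinates for each $n_r$. Iteration $n_r$ will amplify a displacement in block $r$ and pass it to the next block.

**Step 1: the operator.** For each $r$, fix a path attaining $\Gamma_{n_r}$. We suppress the dependence of $q$ and $i_0,\dots,i_{q+1}$ on $r$. Block $r$ contains, in this order,

- a *key* $e_{r,0}$;
- *locks* $e_{r,1},\dots,e_{r,s}$, the last of which is the *gate*;
- *amplifiers* $e_{r,s+1},\dots,e_{r,s+q}$.

Join all these nodes in one chain, block after block, and end the chain with a *terminal* node. Write $e^-$ for the predecessor of $e$ in the chain.

Keys and amplifiers are called *relays*. Attach to each relay $e$ a further chain $e-t_1-\dots-t_s$, called its *tail*. The resulting graph has degree at most $3$. Put $\tau_e=T$ for the first key, $\tau_e=\tau$ for the other keys, and $\tau_e=1$ for the amplifiers.

Define
$$\nu_1=1,\qquad\nu_{r+1}=\frac{\Gamma_{n_r}}{\Lambda\tau}\,\nu_r\ge2\nu_r,\qquad H_r=\Theta\tau\nu_{r+1}.$$
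The table gives each node a positive capacity, at most one parent, and an initial coordinate. The parent relation is separate from adjacency in the graph.

| Node $e$ | Capacity $\kappa_e$ | Parent | $(x_0)_e$ |
|---|---|---|---|
| key $e_{1,0}$ | $1$ | none | $4\Lambda^2T$ |
| key $e_{r,0}$, $r\ge2$ | $\nu_r$ | gate $e_{1,s}$ | $-\nu_r$ |
| lock $e_{r,l}$ | $8^{-l}\nu_r$ | $e_{r,l-1}$ | chosen in Step 2 |
| amplifier $e_{r,s+l}$ | $\kappa_{e^-}\,a^{n_r}_{i_li_{l-1}}/\Theta$ | gate $e_{r,s}$ | $0$ |
| tail node of a relay $e'$ | $\Lambda\kappa_{e'}$ | $e'$ | $-\Lambda\tau_{e'}\kappa_{e'}$ |
| terminal | $H_m/(8T)$ | none | $0$ |

By (4.2),
$$a^{n_r}_{s+1,i_q}\,\kappa_{e_{r,s+q}}=H_r.\tag{4.3}$$

Let $K$ be the polytope of vectors $p$, indexed by the nodes, such that $0\le p_e\le\kappa_e$ and
$$p_e/\kappa_e\le p_{e'}/\kappa_{e'}\quad\text{whenever }e'\text{ is the parent of }e.\tag{4.4}$$
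Let $p(y)$ be the Euclidean projection of $y$ onto $K$. Let $M=I-\frac14A$, where $A$ is the adjacency matrix of the graph. The spectrum of $M$ lies in $[\frac14,\frac74]$.

We use the inner product $\langle x,y\rangle=x^{\mathsf T}M^{-1}y$ and put
$$G(y)=Mp(y).$$
In this inner product, $G$ is the gradient of the convex function $y\mapsto\max_{p\in K}(y^{\mathsf T}p-\frac12p^{\mathsf T}p)$, and it is $\frac74$-Lipschitz.

Call a node *active* at $y$ if $p_e(y)>0$, and *full* if $p_e(y)=\kappa_e$. The *family* of a node consists of the node and all its descendants. Lemma 2.2 gives two facts about $p=p(y)$.

**(A)** If $\sum_{e\in S}p_ey_e\le0$ for a family $S$, then $p$ vanishes on $S$.

Indeed, setting $p$ to zero on $S$ is feasible, so $\sum_Sp_e^2\le\sum_Sp_ey_e$.

**(B)** Suppose that $e$ is not full, and has either no parent or a full parent. Then $y_e<\kappa_e$, and every child $t$ of $e$ satisfies
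$$\kappa_ey_e+\kappa_ty_t\le\kappa_e^2+\kappa_t^2.$$

Indeed, it is feasible to increase $p_e$ slightly. It is also feasible to move $(p_e,p_t)$ slightly in the direction $(\kappa_e,\kappa_t)$.

Define the *load* of each point of the run by
$$J(x_0)=0,\qquad J(y_{n,i})=J(x_n)+\sum_{k<i}a^n_{ik}\,p(y_{n,k}).$$
Then $y=x_0-MJ(y)$, that is,
$$y_e=(x_0)_e-J_e(y)+\frac14\sum_{e'\text{ adjacent to }e}J_{e'}(y).\tag{4.5}$$
Every point from iteration $n$ onwards has load at least $J(x_n)$. From $x_n$ to $x_{n+1}$, the ratio $J_e/\kappa_e$ increases by at most $\eta_n$. By (4.4), it increases no more than the same ratio for any ancestor of $e$.

**Step 2: the initial lock coordinates.** Consider the map that sends the initial lock coordinates to the vector with entries $\kappa_e+(MJ(x_{n_r}))_e$, where $e$ is a lock and $r$ is its block. This map is continuous, and it is bounded because $K$ is bounded. Take a fixed point. Then
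$$(x_{n_r})_e=\kappa_e\quad\text{for every lock }e\text{ of block }r.\tag{4.6}$$
For a lock $e$ and any $p\in K$ we have $p_{e^-}\ge8p_e$, and hence
$$-(Mp)_e\ge p_e\ge0.\tag{4.7}$$
Thus lock coordinates are nondecreasing along the iterates, and $(x_0)_e\le\kappa_e$. Moreover, $y_e\ge\kappa_e$ at every stage of every iteration $n\ge n_r$. By (B), at such a stage all locks of block $r$ are full whenever its key is full.

**Step 3: inactive nodes and a minimizer.** Let $S_r$ consist of all chain nodes after the gate $e_{r,s}$, together with their tails. It contains all descendants of this gate, and the gate is its only outside neighbour. We claim that
$$y=x_0\text{ on }S_r\quad\Longrightarrow\quad p(y)=0\text{ on }S_r.\tag{4.8}$$

The set $S_r$ is the union of the families of the amplifiers of block $r$, of the keys $e_{j,0}$ with $j>r$, and of the terminal. In the families of the amplifiers and the terminal, all initial coordinates are nonpositive. In the family of $e_{j,0}$, only locks can have positive initial coordinates, so
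$$\sum p_ey_e\le p_{e_{j,0}}\,\nu_j\Big(-1+\sum_{l\ge1}64^{-l}\Big)\le0.$$
Now (A) proves (4.8).

Let $x^*$ be $x_0$ with the coordinate of the first key replaced by $-1$. By (4.8), $p(x^*)$ vanishes on $S_1$. The last estimate then applies to the family of the first key and gives $p(x^*)=0$. Thus $x^*$ is a minimizer, and
$$0<\|x_0-x^*\|\le2(4\Lambda^2T+1)\le10\Lambda^2T.\tag{4.9}$$

**Step 4: a gate carries little load before its iteration.** We show that
$$J_e(x_{n_r})\le\kappa_e\quad\text{for the gate }e=e_{r,s}\text{ and all its descendants.}\tag{4.10}$$

It suffices to treat the gate. Suppose that (4.10) fails for it. Let $y_{n,i^*}$ be the first stage at which the gate is active, so that $n<n_r$. By (4.5), (4.8) and induction, all nodes of $S_r$ are inactive up to and including this stage.

The gate has load zero at $x_n$. Each lock $e$ of block $r$ is the gate or one of its ancestors, so $J_e(x_{n_r})-J_e(x_n)>\kappa_e$. By (4.6) and (4.7), it follows that $(x_n)_e<0$.

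We now show by induction on $i\le i^*$ that the locks $e_{r,l}$ with $l\ge i$ are inactive at $y_{n,i}$. Neither these locks nor their neighbours were active at an earlier stage of iteration $n$. Their coordinates are therefore still negative. All other members of the family of $e_{r,i}$ lie in $S_r$ and are inactive, so (A) completes the induction.

Since $i^*\le s$, the gate is inactive at $y_{n,i^*}$. This contradiction proves (4.10).

**Step 5: a criterion for a relay to be full.** Let $e$ be a relay, write $\kappa=\kappa_e$, and let $y$ be a stage of iteration $n$. Suppose that $e$ has no parent, or that its parent is full at $y$. We claim that $e$ is full at $y$ if
$$J_e(x_n)\le\tau_e\kappa\qquad\text{and}\qquad U:=(x_0)_e+\tfrac14J_{e^-}(y)\ge4\Lambda^2\tau_e\kappa.\tag{4.11}$$
For the first key, the term $J_{e^-}$ is omitted.

The tail nodes $t_1,\dots,t_s$ have loads at most $\Lambda\tau_e\kappa$ at $x_n$. By (4.5), their coordinates at $x_n$ lie in $[-2\Lambda\tau_e\kappa,0]$. A coordinate can increase only after a neighbour has been active. Hence (A) and induction on $k$ show that $t_l$ is inactive at $y_{n,k}$ whenever $l\ge k$.

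Let $z_0,z_1,\dots,z_s\ge0$ be the entries of $J(y)-J(x_n)$ at $e,t_1,\dots,t_s$. We have just seen that $z_s=0$. Let $l\ge1$ be the first index with $z_l\le z_{l-1}/8$. Then
$$\tfrac14z_{l-1}-z_l\ge\tfrac18z_{l-1}\ge z_0/\Lambda.$$
By (4.5),
$$y_{t_l}\ge-2\Lambda\tau_e\kappa+z_0/\Lambda,\qquad y_e\ge U-\tau_e\kappa-z_0.$$
The terms in $z_0$ cancel in the following combination:
$$y_e+\Lambda y_{t_l}\ge U-(1+2\Lambda^2)\tau_e\kappa>(1+\Lambda^2)\kappa.$$
By (B), the relay is full.

**Step 6: amplification.** The first key satisfies (4.11) at every stage, so it is always full. By Step 2, the first gate is full at all stages of the iterations $n\ge n_1$.

We prove by induction on $r$ that the last amplifier of block $r$ has load at least $H_r$ at $x_{n_r+1}$.

Let $r\ge2$. The key of block $r$ is a child of the first gate. By (4.10), its load at $x_{n_r}$ is at most
$$\nu_r\Big(1+\sum_{n_1\le n<n_r}\eta_n\Big)\le\tau\nu_r.$$
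By the induction hypothesis, it has $U\ge-\nu_r+H_{r-1}/4\ge4\Lambda^2\tau\nu_r$ at every stage of iteration $n_r$. So it is full at these stages. By Step 2, the gate of block $r$ is then full throughout iteration $n_r$. We have already shown this for $r=1$.

In particular, the gate is full at stage $i_0$. Suppose that the predecessor of the amplifier $e=e_{r,s+l}$ is full at stage $i_{l-1}$. The predecessor's load at stage $i_l$ is then at least
$$a^{n_r}_{i_li_{l-1}}\kappa_{e^-}=\Theta\kappa_e.$$
Together with (4.10), this gives (4.11), so $e$ is full at stage $i_l$. Hence the last amplifier is full at stage $i_q$, and (4.3) completes the induction.

At $x_N$, the terminal has load at most $H_m/8$, while its neighbour has load at least $H_m$. Its coordinate is therefore at least $H_m/8$, and it is full by (B). With $p=p(x_N)$ we obtain
$$\|G(x_N)\|=(p^{\mathsf T}Mp)^{1/2}\ge\frac{H_m}{16T}\ge\frac{\Theta\,2^m}{16T}\ge10\Lambda^2T.$$
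Comparison with (4.9) finishes the proof. ■

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $s,N\ge1$, all $L,D>0$ and every predetermined schedule of Algorithm 1, some problem satisfying Assumption 2 has*
$$\|G(x_N)\|\ \ge\ \frac{c^s\,LD}{\sqrt N\,\log^4(2N)}.\tag{4.12}$$

*Proof.* Rescaling the operator and the coefficients reduces the claim to $L=2$. Let $\varepsilon$ be the supremum of $\|G(x_N)\|/\|x_0-x^*\|$ over all $2$-Lipschitz operators of the form $(G_1)$, all zeros $x^*$ and all $x_0\ne x^*$. By dilation, it suffices to bound $\varepsilon$ from below. We may assume that $\varepsilon<1$.

We first count the iterations of large gain. Let $\Gamma\ge4\Lambda$ and $\tau=\Gamma/(2\Lambda)$. Divide the indices with $\Gamma_n\ge\Gamma$ into consecutive groups of $m$. By Lemma 4.1, the sum of $\eta_n$ over the range of each complete group exceeds $\tau-1\ge\Gamma/(4\Lambda)$. Hence
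$$\#\{n:\Gamma_n\ge\Gamma\}\le m\,(1+4\Lambda T/\Gamma).$$
The set $\mathcal L=\{n:\Gamma_n\ge4\Lambda T\}$ therefore has at most $2m$ elements, and
$$\sum_{n\notin\mathcal L}\Gamma_n\le4\Lambda N+\int_{4\Lambda}^{4\Lambda T}m\Big(1+\frac{4\Lambda T}{\Gamma}\Big)d\Gamma\le8\Lambda m^2T.\tag{4.13}$$

Next consider $G(x)=\mathrm i\xi x$ on $\mathbb C=\mathbb R^2$, with $\xi\in[-1,1]$. This is the saddle operator of a bilinear function. Iteration $n$ multiplies $x_n$ by
$$\pi_n(\xi)=1-\mathrm i\eta_n\xi+\sum_{\text{paths}}(-\mathrm i\xi)^{q+1}\prod_{l=1}^{q+1}a^n_{i_li_{l-1}}.$$
Thus
$$\Big|\xi\prod_{n<N}\pi_n(\xi)\Big|\le\varepsilon\qquad(-1\le\xi\le1).\tag{4.14}$$
Lemma 2.4 applied to this polynomial gives $\sum_n\eta_n\le(sN+1)^2/2$. Consequently $T\le3s^2N^2$ and $m=O(s\log(2N))$.

Put
$$\xi_0^2=\frac1{2^{s+4}\Theta^2\Lambda m^2T}.$$
There are at most $2^s$ paths. For $|\xi|\le\xi_0$ we have $\Theta|\xi|\le1$, and so
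$$|\pi_n(\xi)-(1-\mathrm i\eta_n\xi)|\le2^s\Gamma_n\Theta^2\xi_0^2.$$
By (4.13), these errors sum to at most $1/2$ over $n\notin\mathcal L$. Since $|1-\mathrm i\eta_n\xi|\ge1$, it follows that
$$\prod_{n\notin\mathcal L}|\pi_n(\xi)|\ge\frac12\prod_{n\notin\mathcal L}|1-\mathrm i\eta_n\xi|.$$
Write $\Pi=\prod_{n\in\mathcal L}\pi_n$. Then (4.14) yields
$$\varepsilon\ge\frac12\,|\xi\,\Pi(\xi)|\Big(1+\xi^2\sum_{n\notin\mathcal L}\eta_n^2\Big)^{1/2}\qquad(|\xi|\le\xi_0).\tag{4.15}$$

Let $d=2sm+2$ and $T'=\sum_{n\in\mathcal L}\eta_n$. The polynomials $\xi\Pi$ and $\xi^2\Pi$ have degree at most $d$, and their quadratic coefficients are $-\mathrm iT'$ and $1$. Applying Lemma 2.4 to the first and using (4.15), we get
$$\varepsilon\ge\xi_0^2T'/d^2.$$
Applying it to the second, and using $N\xi_0^2\le1$ and the Cauchy–Schwarz inequality, we get
$$\varepsilon\ge\frac{\xi_0^2}{d^2}\Big(N+\sum_{n\notin\mathcal L}\eta_n^2\Big)^{1/2}\ge\frac{\xi_0^2\,(T-T')}{d^2\sqrt{2N}}.$$
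One of $T'$ and $T-T'$ is at least $T/2$. Therefore
$$\varepsilon\ge\frac{\xi_0^2T}{d^2\sqrt{8N}}=\frac1{2^{s+4}\Theta^2\Lambda\,m^2(2sm+2)^2\sqrt{8N}}.$$
Since $\Lambda=8^s$, $\Theta=20\Lambda^2$ and $m=O(s\log(2N))$, this proves (4.12) for a sufficiently small absolute constant $c$. ■

**Corollary 4.3.** *For every rule that is regular on the class of Assumption 2, some problem in that class satisfies (4.12), with a smaller absolute constant $c$.*

*Proof.* Apply Theorem 3.6 with $Q=\|G(x_N)\|^2$, and then Theorem 4.2. ■

For comparison, (1.1) with $\beta_n=1$ and $\lambda_n=1/(\sqrt2L)$ gives $\|G(x_N)\|=O(LD/\sqrt N)$ on all unconstrained monotone $L$-Lipschitz problems with a zero within distance $D$ of $x_0$ [7]. So, for every fixed $s\ge2$, the optimal exponent among regular rules is exactly $1/2$.

Many explicit formulas are unbounded quotients. The next lemma covers them. List the operator values in (4.1) in order as $G_1,G_2,\dots$. The *data* at time $t$ are the coefficients chosen so far and the Gram matrix of $G_1,\dots,G_t$. For minimization problems, they also include the values of $g-\min g$ at the points computed so far.

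**Lemma 4.4.** *Consider the class of Assumption 2, or its subclass of minimization problems. Let $\mathcal D_t$ consist of those limits of data occurring at time $t$ whose Gram matrix is nonsingular. Suppose that, on $\mathcal D_t$, the coefficients of the next point are continuous functions of the data and the coefficient of $G_t$ is positive. Then the rule is regular.*

*Proof.* Let $P_0$ be a convex quadratic on $\mathbb R^{sN}$, minimized at $0$, with distinct eigenvalues in $(0,L]$. Take an initial point of norm $D$ with a nonzero component along each eigenvector.

If every point uses the latest operator value with a positive coefficient, then on $P_0$ the value $G_t$ is a polynomial of exact degree $t-1$ in the Hessian, applied to $G_1$. Thus $G_1,\dots,G_t$ are linearly independent for $t\le sN$.

Fix $\delta$. Suppose inductively that, on the mixtures (3.1), the coefficients chosen so far lie in a compact set on which this positivity holds. On that set, the Gram matrices of $P_0$ are uniformly positive definite. The data of all problems in the class are uniformly bounded, by $(G_2)$.

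Gram matrices are additive, so the data of the mixtures lie in a compact subset of $\mathcal D_t$. The next coefficients therefore lie in a compact set with the same positivity. This proves condition (i) of Definition 3.4. Condition (ii) follows as in Lemma 3.5. ■

## 5. Examples

**Example 5.1.** Consider (1.1) with predetermined $\beta_n$, with $\lambda_0,\mu>0$, and with a rule of the type used in [5]:
$$\lambda_{n+1}=\min\Big\{\lambda_n+\alpha_n,\ \frac{\mu(\|x_n-y_n\|^2+\|z_n-y_n\|^2)}{2[f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)]_+}\Big\}.$$
Here $\alpha_n\ge0$ is any given sequence, and a quotient with zero denominator is read as $+\infty$.

The step-sizes are positive and bounded for fixed $N$. The formula is continuous wherever its numerator is positive. Take $P_0$ to be $G(x)=\mathrm i\xi x$ with small $\xi>0$ and $x_0\ne0$. On this problem $x_n\ne y_n$ for all $n$, so the numerator is positive on every mixture (3.1). The rule is therefore regular, and Theorem 3.6 and Corollary 4.3 apply.

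The formula in [6] is also a quotient of additive quantities, but its value need not be nonnegative. Any continuous safeguard that keeps it in a bounded interval $[0,\sigma]$ gives a regular rule, by Lemma 3.5.

**Example 5.2.** Every point of the anchored extragradient method [10] equals the anchor minus a nonnegative combination of earlier operator values. Restarting it after every $s$ evaluations therefore gives a scheme of the form (4.1). For fixed $s$, no regular choice of its coefficients within this form retains the accelerated exponent. A single cycle has residual $O(LD/s)$, so the constant in (4.12) must depend on $s$.

**Example 5.3.** For $s=1$ and $G=\nabla g$, scheme (4.1) is gradient descent, and $g(x_N)-\min g$ is additive. For convex $g$ with $L$-Lipschitz gradient,
$$g(x)-\min g\ge\frac{\|G(x)\|^2}{2L},\qquad\langle G(x)-G(y),x-y\rangle\ge\frac{\|G(x)-G(y)\|^2}{L}.$$
These inequalities show that Polyak's step-size and both Barzilai–Borwein step-sizes [20], the latter with a fixed positive first step, satisfy Lemma 4.4.

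By Theorem 3.6, every lower bound on the worst-case value of $g(x_N)-\min g$ that holds for all predetermined nonnegative schedules also holds, with the same constant, for all regular rules. In particular, the sharpness of the silver rate for predetermined schedules [15] carries over to these rules.

## 6. Conclusion

Regular self-adaptive rules have the same optimal worst-case guarantee as predetermined schedules. For multi-step extragradient methods with nonnegative coefficients and any fixed number $s\ge2$ of stages, the optimal last-iterate residual exponent on unconstrained smooth convex–concave problems is $1/2$.

We do not claim that the logarithmic factor or the dependence on $s$ in (4.12) is sharp. The results do not cover randomized rules, discontinuous rules such as backtracking, inertial terms carried between iterations, or negative and player-dependent step-sizes as in [21].
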